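# Sharp Limits of CRPS-Based Targeted Sequential Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential designs that greedily reduce the integrated threshold-weighted Continuous Ranked Probability Score (CRPS) were recently proposed, together with a consistency theorem. We determine how far consistency can be strengthened to a polynomial rate. The model is a centered, unit-variance Gaussian Process (GP) with known covariance and continuous paths on a compact space, and the weighting measure has a bounded density. Let $a$ be the convergence exponent of the best fixed designs for the unweighted CRPS. We show that no sequential design has a larger exponent for the weighted score. For the indicator weight and noise-free evaluations, the greedy design has exponent at least $\min\{a,(1+a)/2\}$, and this is sharp. For every $a>1$ we construct a GP and a two-point initial design for which its exponent is $(1+a)/2$, whereas random sampling attains $a$. The exponent is always $a$ if the weight is a Gaussian density or distribution function, or if the evaluations have Gaussian noise of fixed positive variance.

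## 1 Introduction

Gaussian Process (GP) models are commonly used to decide where an expensive function should be evaluated next. Often only responses above or near a threshold $t$ matter, and one hopes to save evaluations by concentrating on them. Stepwise Uncertainty Reduction (SUR; Bect et al., 2012) does so by choosing, at each step, the evaluation that most reduces a targeted measure of uncertainty in expectation.

Friedli et al. (2025) build such a measure from the threshold-weighted Continuous Ranked Probability Score (CRPS; Matheson and Winkler, 1976; Gneiting and Ranjan, 2011). They consider an indicator weight $\gamma_1$ and a Gaussian weight $\gamma_2$. They give a consistency theorem for the resulting criteria $\mathrm{ICRPS}_{\gamma_1}$ and $\mathrm{ICRPS}_{\gamma_2}$, and report gains over random sampling on molecular data. Their theorem gives no rate and does not separate the two weights. The general theory behind it (Bect et al., 2019) also leaves rates open.

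More is known for untargeted prediction. Adaptivity does not reduce the integrated mean square error of a GP, and sampling at the largest variance preserves polynomial rates for the maximal error (Ritter, 2000; Binev et al., 2011; Vazquez and Bect, 2011). Those arguments need a criterion that does not depend on the responses. For response-dependent Boltzmann weights and noisy data, Qing et al. (2026) bound the error of an integral criterion in terms of the maximum information gain, after restricting its search to points of high variance. On the negative side, myopic policies are known to suffer when the value of information is not concave (Frazier and Powell, 2010). We know of no earlier result that gives the exact worst-case rate of a CRPS-based criterion.

Our main contribution is this exponent for $\mathrm{ICRPS}_{\gamma_1}$, under a known unit-variance prior and noise-free evaluations. Suppose the best fixed designs converge with exponent $a>1$. Then $\mathrm{ICRPS}_{\gamma_1}$ always reaches the exponent $(1+a)/2$. On some models it reaches no more, and is polynomially slower than random sampling on its own score. Two further results put this in context. No sequential design exceeds the exponent $a$, and $\mathrm{ICRPS}_{\gamma_2}$ always attains it. The two weights therefore have different worst-case rates.

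We borrow several tools. The noise-free lower bound for all designs adapts volume sampling (Deshpande et al., 2006; Deshpande and Varadarajan, 2007; Kressner et al., 2023). It is a weighted, first-power analogue of the oversampling bound of Guruswami and Sinop (2012). Averaging the one-step gain over a random candidate, and the operator recursion in Part B, follow the analysis of randomly pivoted Cholesky (Chen et al., 2022). Part C combines a log-determinant potential, as in Srinivas et al. (2010), with Rademacher–Menshov chaining.

Section 2 describes the setting and Section 3 states the results. Section 4 constructs the worst-case model, and Section 5 discusses consequences and limitations. The proofs follow as supplementary material.

## 2 Gaussian Process Models and CRPS-Based Design

### 2.1 Model and risk

Let $\mathcal X$ be a compact metric space with a Borel probability measure $\mu$. Throughout, $\xi$ is a centered GP on $\mathcal X$ with continuous paths and known covariance $k$, where $k(x,x)=1$. We observe $\xi(x_i)+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,\tau^2)$ and known $\tau\ge0$. A sequential design chooses $x_{n+1}$ from the first $n$ observations, possibly with independent randomization.

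We write $m_n$, $k_n$ and $\sigma_n$ for the posterior mean, covariance and standard deviation. For a fixed design $D$, in which repetitions are allowed, the posterior standard deviation is $\sigma_D$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

The weighting measure $\gamma$ is nonzero and has a Lebesgue density $w$ with $0\le w\le1$. Rescaling $w$ does not change the designs, so this covers $\gamma_1,\gamma_2,\gamma_3$ with
$$w_1(u)=\mathbb 1\{u\ge t\},\qquad w_2(u)=e^{-(u-t)^2/(2\sigma_\gamma^2)},\qquad w_3(u)=\Phi\big((u-t)/\sigma_\gamma\big).$$
Friedli et al. (2025) use the first two and suggest the third for future work. The expected weighted score at $y$, its integral, and the risk are
$$h_n(y)=\sigma_n(y)\int\Phi(z)\bar\Phi(z)\,w\big(m_n(y)+\sigma_n(y)z\big)\,dz,\qquad H_n=\int h_n\,d\mu,\qquad R_n=\mathbb E H_n .$$
Thus $R_n$ is the mean threshold-weighted CRPS at a validation point drawn from $\mu$. Our benchmark is the smallest *unweighted* risk of a fixed design,
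$$U_N=\frac1{\sqrt\pi}\inf_{|D|\le N}\int\sigma_D\,d\mu .$$
The *exponent* of a sequence is $\alpha(R)=\liminf_n\log(1/R_n)/\log n\in[0,\infty]$. We set $a=\alpha(U)$.

### 2.2 SUR selection criteria

Let $J_n(x)$ be the conditional expectation of $H_{n+1}$ if $x_{n+1}=x$. The gain of $x$ and the best gain are
$$\Delta_n(x)=H_n-J_n(x),\qquad \Delta_n=\sup_x\Delta_n(x).$$
An *$\mathrm{ICRPS}_\gamma$ design* starts from an initial design of fixed size $n_0\ge0$ and then satisfies $\Delta_n(x_{n+1})\ge\Delta_n/2$. This includes exact minimization of $J_n$, with any rule for ties.

## 3 Convergence Exponents for the Threshold-Weighted CRPS

### 3.1 A lower bound for all sequential designs

Since $w\le1$, fixed designs reach the exponent $a$ for the weighted risk too. Targeting cannot improve on this.

**Theorem 1.** *Let $q=\frac12\left(\int w\phi\right)^2$. Every sequential design satisfies, for $n\ge1$,*
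$$R_n\ge\Big(q-\frac n{N+1}\Big)U_N\quad\text{for all }N,\qquad\text{if }\tau=0,$$
$$R_n\ge q\,U_N\quad\text{for all }N\ge(1+\tau^{-2})\,n/q,\qquad\text{if }\tau>0.$$
*In particular, $\alpha(R)\le a$.*

*Proof.* Given in Part B. ∎

The constants do not depend on the kernel or the input space. The bound covers pointwise criteria and non-myopic policies as well.

### 3.2 The indicator weight

The next two results determine how much of the exponent $a$ is retained by $\mathrm{ICRPS}_{\gamma_1}$.

**Theorem 2.** *Let $\tau=0$ and $\gamma=\gamma_1$. Suppose $U_N=O(N^{-b})$ with $b>0$, and put $\beta=\min\{b,(1+b)/2\}$. Every $\mathrm{ICRPS}_{\gamma_1}$ design satisfies*
$$R_n=O\big(n^{-\beta}(\log n)^{24\beta+1}\big).$$
*Hence $\alpha(R)\ge\min\{a,(1+a)/2\}$.*

*Proof.* Given in Part C. ∎

**Theorem 3.** *Let $\tau=0$, $\gamma=\gamma_1$, $t\in\mathbb R$ and $1<a<\infty$. There are a model with $\alpha(U)=a$ and a two-point initial design with the following properties.*

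*(i) Continuing with independent draws from $\mu$ gives $R_n=O\big(n^{-a}(\log n)^{4a}\big)$.*

*(ii) There is $c>0$ such that every $\mathrm{ICRPS}_{\gamma_1}$ continuation satisfies*
$$R_n\ge c\,n^{-(1+a)/2}(\log n)^{-4a-4}\quad\text{for all large }n.$$
*With probability at least $2\bar\Phi(2|t|)$, and thus almost surely if $t=0$, the same bound holds for $H_n$ for all large $n$.*

*Proof.* The model is constructed in Section 4 and analyzed in Part D. ∎

For $a\le1$, the criterion therefore has the optimal exponent in every model. For $1<a<\infty$, its worst-case exponent is exactly $(1+a)/2$.

### 3.3 Smooth weights and noisy evaluations

Smoothing the weight removes the loss, and so does noise.

**Theorem 4.** *Every $\mathrm{ICRPS}_\gamma$ design has $\alpha(R)=a$ in each of the following cases.*

*(i) $\tau=0$, $w>0$ and $\sqrt{-\log w}$ is Lipschitz. This includes $\gamma_2$ and $\gamma_3$.*

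*(ii) $\tau>0$. In this case $a\le1/2$.*

*Proof.* Given in Part E. ∎

Since $w_1\le2w_3$, an $\mathrm{ICRPS}_{\gamma_3}$ design also has the optimal exponent when it is evaluated with the indicator weight.

## 4 A Worst-Case Test Case

The construction rests on the following effect, quantified in Part D. Take a cluster of weakly correlated points whose means lie $z$ standard deviations below $t$. Its score is roughly $e^{-z^2/2}$, but one evaluation gains only roughly $e^{-z^2}$. A cluster of dimension about $4z^2$ is enough for this. If other points offer gains of $n^{-1-a}$, a cluster with score $n^{-(1+a)/2}$ is ignored, although $O(\log n)$ evaluations would remove it.

Let $G_1,G_2,Y_2,Y_3,\dots$ be independent standard normal variables, and let $G(\omega)=G_1\cos\omega+G_2\sin\omega$. Split the odd integers $3,5,7,\dots$ into consecutive blocks $I_{d,i}$ of size $d$, for $d\ge2$ and $1\le i\le d^2$ in lexicographic order. Then $I_{d,i}\subset[d,2d^4]$. There are three kinds of points.

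**Singletons.** For $j\ge2$, the two points $(j,\pm)$ each have mass $c_0/(j\log^2j)$, and
$$\xi(j,\pm)=\pm\sqrt{1-s_j^2}\,G_1+s_jY_j,\qquad s_j=\begin{cases}j^{-a},&j\text{ even},\\ e^{-j},&j\text{ odd}.\end{cases}$$

**Clusters.** Cluster $(d,i)$ has mass $c_0d^{-4a-2}$, spread uniformly over $u\in\{-1,1\}^{I_{d,i}}$, and
$$\xi(d,i,u)=\sqrt{1-d^{-2}}\;G(2\pi i/d^2)+d^{-3/2}\sum_{j\in I_{d,i}}u_jY_j .$$

**Circle.** For $\omega\in[0,2\pi)$, let $\xi(\omega)=G(\omega)$. We take $c_0>0$ small enough that some mass remains, and spread it uniformly on the circle.

All variances equal one. We equip this set with the $L^2$ distance of $\xi$. The initial design is $\omega\in\{0,\pi/2\}$, which reveals $G_1$ and $G_2$.

The even singletons supply the competing gains. The odd singletons let random sampling learn the clusters. The angles ensure that some cluster lies at the required distance from the threshold.

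## 5 Discussion and Conclusions

For the models of Section 2 with $a<\infty$, the exponents are as follows.

| Design | $\tau=0$ | $\tau>0$ |
|---|---|---|
| Best sequential design for each budget | $a$ | $a$ |
| $\mathrm{ICRPS}_{\gamma_2}$ and $\mathrm{ICRPS}_{\gamma_3}$, every model | $a$ | $a$ |
| $\mathrm{ICRPS}_{\gamma_1}$, worst case | $\min\{a,(1+a)/2\}$ | $a$ |

Relative to the best fixed designs, targeting saves at most constant factors in budget and risk. Such factors can matter in practice, so this is compatible with the experiments of Friedli et al. (2025). For deterministic experiments, the results give a reason to select points with $\gamma_3$ even when performance is measured with $\gamma_1$.

The results have limitations. The prior is known and correctly specified, so estimation of the mean or hyperparameters is not covered. The kernel of Section 4 is built for the purpose, and we do not claim that the loss occurs for Tanimoto or Matérn kernels. Theorems 2 and 4 are asymptotic and say little about small finite libraries. We have not optimized $q$ or the logarithmic factors.

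# Supplementary Material

The positive constants $c,C$ may change from line to line. They may depend on the model, the weight and fixed exponents, but not on $n$, $r$ or the data.

## A The one-step gain

Write $k(x,y)=\langle v_x,v_y\rangle$ with unit vectors $v_x$ in a Hilbert space. The map $x\mapsto v_x$ is continuous. Evaluating $x$ removes the fraction
$$\theta_n(x,y)=\frac{k_n(x,y)^2}{\sigma_n^2(y)\,(\sigma_n^2(x)+\tau^2)}\qquad(0/0:=0)$$
of the variance at $y$.

If $\tau=0$, let $Q_n$ be the orthogonal projection onto the complement of the span of $v_{x_1},\dots,v_{x_n}$. Then $\sigma_n(y)=\|Q_nv_y\|$. Put $e_n(y)=Q_nv_y/\sigma_n(y)$, or $0$ if $\sigma_n(y)=0$. Then $\theta_n(x,y)=\langle e_n(x),e_n(y)\rangle^2$.

Let $Z,Z'$ be jointly standard normal with correlation $\theta\in[0,1]$. By the identity of Plackett (1954),
$$\Psi(z,\theta):=\operatorname{Cov}\big(\mathbb 1\{Z>z\},\mathbb 1\{Z'>z\}\big)=\int_0^\theta\frac{e^{-z^2/(1+s)}}{2\pi\sqrt{1-s^2}}\,ds. \tag{1}$$
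Hence $\Psi(\cdot,1)=\Phi\bar\Phi$, $\int\Psi(z,\theta)\,dz=(1-\sqrt{1-\theta})/\sqrt\pi$, and
$$\theta\,\phi(z)^2\le\Psi(z,\theta)\le\tfrac{\theta}{4}\,e^{-z^2/(1+\theta)}. \tag{2}$$

Let $p$ be the posterior probability that $\xi(y)$ exceeds $m_n(y)+\sigma_n(y)z$. The expected decrease of $p(1-p)$ is the variance of the updated probability. This variance is $\Psi(z,\theta_n(x,y))$, because two copies of $\xi(y)$ that are independent given the new observation have correlation $\theta_n(x,y)$. Therefore
$$\Delta_n(x)=\int\delta_n\big(y,\theta_n(x,y)\big)\,\mu(dy),\qquad \delta_n(y,\theta)=\sigma_n(y)\int\Psi(z,\theta)\,w\big(m_n(y)+\sigma_n(y)z\big)\,dz .$$
In particular, $H_n$ is a supermartingale with values in $[0,1]$.

Define $g_n=\sigma_n\int\phi(z)^2w(m_n+\sigma_nz)\,dz$. Then $g_n\le h_n\le\sigma_n$, and
$$\theta g_n(y)\le\delta_n(y,\theta)\le\sigma_n(y)\big(1-\sqrt{1-\theta}\big),\qquad h_n\le C\sqrt{\sigma_ng_n}. \tag{3}$$
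The last bound is Cauchy–Schwarz, since $\Phi\bar\Phi/\phi$ is square integrable.

**Lemma 1.** *(a) Let $\tau=0$ and let $T\succeq0$ have finite rank. If $\langle e_n(y),Te_n(y)\rangle\ge s>0$ on a measurable set $E$, then $\int_Eg_n\,d\mu\le s^{-2}\operatorname{tr}(T^2)\,\Delta_n$.*

*(b) For any $\tau\ge0$ and any design $D$ with at most $r$ points, $\int_{\{\sigma_n>2\sigma_D\}}g_n\,d\mu\le Cr\Delta_n$.*

*Proof.* (a) Put $B=\int_Eg_n\,e_n\otimes e_n\,d\mu$, so that $\operatorname{tr}B=\int_Eg_n\,d\mu$. By (3),
$$\operatorname{tr}(B^2)=\int_E\int_Eg_n(x)g_n(y)\theta_n(x,y)\,\mu(dy)\mu(dx)\le\Delta_n\operatorname{tr}B .$$
Now use $s\operatorname{tr}B\le\operatorname{tr}(TB)\le\sqrt{\operatorname{tr}(T^2)\operatorname{tr}(B^2)}$.

(b) On $\{\sigma_n>2\sigma_D\}$, adding $D$ to the data removes at least $3/4$ of the variance. For $\tau=0$, apply (a) with $s=3/4$ to the projection onto the span of $\{Q_nv_x:x\in D\}$. For $\tau>0$, the variance removed is at most $\tau^{-2}\sum_{x\in D}k_n(x,y)^2$. Thus $3/4\le(1+\tau^{-2})\sum_{x\in D}\theta_n(x,y)$. Multiply by $g_n(y)$, integrate and use (3). ∎

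**Lemma 2.** *If $U_N=O(N^{-b})$, then for every integer $l\ge0$,*
$$H_n\le C\Big(\sqrt{\Delta_n}\sum_{j=0}^{l}2^{j(1-b)/2}+2^{-lb}\Big).$$

*Proof.* Fix designs $D_j$ with $|D_j|\le2^j$ and $\int\sigma_{D_j}\,d\mu\le C2^{-jb}$. Let $E_j$ be the set on which $j\ge0$ is the first index with $\sigma_n>2\sigma_{D_j}$. By minimality of $j$, we have $\int_{E_j}\sigma_n\,d\mu\le C2^{-jb}$. By Lemma 1(b), $\int_{E_j}g_n\,d\mu\le C2^j\Delta_n$. Apply (3) and Cauchy–Schwarz on each of $E_0,\dots,E_l$. Elsewhere, $h_n\le2\sigma_{D_l}$. ∎

## B Theorem 1: Lower bound for all designs

The function $\pi_0=\sqrt\pi\,\Phi\bar\Phi$ is a probability density. Put $W=\int\pi_0(z)\,w(m_n+\sigma_nz)\,dz\in[0,1]$, so that $\sqrt\pi\,h_n=W\sigma_n$. The tower property and Cauchy–Schwarz give, for each $y$,
$$\Big(\int w\phi\Big)^2=\Big(\mathbb E\int\phi(z)\,w\big(m_n(y)+\sigma_n(y)z\big)\,dz\Big)^2\le\mathbb EW(y)\int\frac{\phi^2}{\pi_0}.$$
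Since $\phi(z)/\bar\Phi(z)\le1+z_+$, we have $\int\phi^2/\pi_0=\frac2{\sqrt\pi}\int\phi^2/\bar\Phi<2$. Hence $\mathbb EW(y)\ge q$.

**Noise-free case.** For $\mathbf y=(y_0,\dots,y_N)$, let $\operatorname{vol}(\mathbf y)$ be the square root of the Gram determinant of the $v_{y_i}$. Let $\mathbf y_{-i}$ omit $y_i$. We claim that, for every realization of the data,
$$\sum_{i=0}^NW(y_i)\,\sigma_n(y_i)\operatorname{vol}(\mathbf y_{-i})\ge\Big(\sum_{i=0}^NW(y_i)-n\Big)\operatorname{vol}(\mathbf y). \tag{4}$$

We may assume $\operatorname{vol}(\mathbf y)>0$. The basis $(v_i^*)$ dual to $(v_{y_i})$ in their span satisfies $\|v_i^*\|=\operatorname{vol}(\mathbf y_{-i})/\operatorname{vol}(\mathbf y)$. For an index set $S$, the operator $f\mapsto\sum_{i\in S}\langle v_i^*,f\rangle Q_nv_{y_i}$ agrees with $Q_n$ on the span of $\{v_{y_i}:i\in S\}$. It is therefore the identity on a subspace of dimension at least $|S|-n$, and its nuclear norm is at least $|S|-n$. By the triangle inequality,
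$$\sum_{i\in S}\sigma_n(y_i)\|v_i^*\|\ge|S|-n .$$
Taking $S=\{i:W(y_i)>s\}$ and integrating over $s\in[0,1]$ proves (4).

Let $\mathcal V_j=\int\operatorname{vol}\,d\mu^{\otimes j}$, with $\mathcal V_0=1$. Taking expectations in (4) and integrating over $\mathbf y$ gives
$$(N+1)\sqrt\pi\,R_n\mathcal V_N\ge\big((N+1)q-n\big)\mathcal V_{N+1}.$$
Since $\operatorname{vol}(D,y)=\operatorname{vol}(D)\sigma_D(y)$, we also have $\mathcal V_{j+1}\ge\sqrt\pi\,U_j\mathcal V_j$. The claimed bound is trivial if $(N+1)q\le n$. Otherwise it follows when $\mathcal V_N>0$. If $\mathcal V_N=0$, then $U_j=0$ for some $j<N$, so $U_N=0$.

**Noisy case.** Here $\sigma_n^2(y)=\langle v_y,(\mathrm{Id}+A)^{-1}v_y\rangle$, where $A=\tau^{-2}\sum_{i\le n}v_{x_i}\otimes v_{x_i}$. Put
$$\bar A=\mathbb EA,\qquad f=(\mathrm{Id}+\bar A/q)^{-1}v_y,\qquad s(y)=\langle f,v_y\rangle^{1/2}.$$
Cauchy–Schwarz gives $\sigma_n(y)\ge s(y)^2\langle f,(\mathrm{Id}+A)f\rangle^{-1/2}$. Under the law with density $W(y)/\mathbb EW(y)\le1/q$, the mean of $\langle f,(\mathrm{Id}+A)f\rangle$ is at most $s(y)^2$. Jensen's inequality yields
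$$\mathbb E[W(y)\sigma_n(y)]\ge q\,s(y).$$

Now draw a design $D$ of $N$ independent points from the average of the laws of $x_1,\dots,x_n$. Let $\Sigma_j$ be the posterior covariance operator after $j$ of them. Put $\bar\Sigma_j=\mathbb E\Sigma_j$ and $B=\bar A/(n(1+\tau^{-2}))$. The denominator in the rank-one update is at most $1+\tau^2$, so
$$\bar\Sigma_{j+1}\preceq\bar\Sigma_j-\mathbb E[\Sigma_jB\Sigma_j]\preceq\bar\Sigma_j-\bar\Sigma_jB\bar\Sigma_j\preceq(\bar\Sigma_j^{-1}+B)^{-1}.$$
Thus $\bar\Sigma_N\preceq(\mathrm{Id}+NB)^{-1}\preceq(\mathrm{Id}+\bar A/q)^{-1}$, and $\mathbb E\sigma_D(y)\le s(y)$. Integrating over $y$ gives $R_n\ge qU_N$.

In both cases, $R_n=O(n^{-b})$ implies $U_N=O(N^{-b})$. Hence $\alpha(R)\le a$. ∎

## C Theorem 2: Upper bound for the indicator weight

Let $r=2^l$ be large, and set
$$\lambda=r^{-1-b},\qquad\Lambda=\log(1/\lambda),\qquad\epsilon=\Lambda^{-3},\qquad\kappa=\Lambda^{-5}.$$
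By Lemma 2, $\Delta_n\le\lambda$ implies $H_n\le C\Lambda r^{-\beta}$. We will show that
$$\#\{n\ge n_0:\Delta_n>\lambda\}\le C_1r\Lambda^{24}\quad\text{with probability at least }1-\lambda. \tag{5}$$

The theorem follows from (5). Given $n$, take the largest $r$ with $n_0+C_1r\Lambda^{24}\le n$, so that $r\asymp n/\log^{24}n$. Let $\nu$ be the first time from $n_0$ on with $\Delta_\nu\le\lambda$. Then $\mathbb P(\nu>n)\le\lambda$, and optional stopping gives
$$R_n\le\mathbb EH_{\nu\wedge n}\le C\Lambda r^{-\beta}+\lambda .$$

To prove (5), take $D=D_l$ from Lemma 2 and put $\eta=\Lambda^3(\sigma_D+\lambda)$. Then $\int\eta\,d\mu\le Cr\Lambda^3\lambda$.

**a) A determinant controls variance reductions.** Let $V$ be the span of $\{v_x:x\in D\}$, and let $P$ project orthogonally onto $V$. Define
$$M_n=(PQ_n+\lambda^2\mathrm{Id})|_V,\qquad L_n=\log\det M_0-\log\det M_n .$$
The sequence $L_n$ is nondecreasing and lies in $[0,3r\Lambda]$. For $n\le n'$, let
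$$E(n,n')=\{y:\sigma_n(y)\ge\eta(y),\ \sigma_{n'}^2(y)\le(1-\kappa)\sigma_n^2(y)\}.$$
We claim that
$$\int_{E(n,n')}g_n\,d\mu\le256\,\kappa^{-4}(L_{n'}-L_n)\Delta_n,\qquad E(n,n')=\emptyset\ \text{ if }L_{n'}-L_n<\kappa^2/16. \tag{6}$$

Consider the projection $\Pi=Q_n-Q_{n'}$, the contraction $A=Q_nM_n^{-1/2}$ defined on $V$, and $T=\Pi AA^*\Pi$. Using $1-s\le-\log s$,
$$\operatorname{tr}(T^2)\le\operatorname{tr}T=\operatorname{tr}\big(\mathrm{Id}_V-M_n^{-1/2}M_{n'}M_n^{-1/2}\big)\le L_{n'}-L_n .$$
For $y\in E(n,n')$, put $e=e_n(y)$ and $f=M_n^{1/2}Pv_y/\sigma_n(y)$. Then
$$\|\Pi e\|^2\ge\kappa,\qquad\|Af-e\|\le\frac{\sigma_D(y)}{\sigma_n(y)}\le\frac{\sqrt\kappa}2,\qquad\|f\|^2\le\|Af\|^2+\frac{\lambda^2}{\sigma_n^2(y)}\le4 .$$
It follows that $\|\Pi e\|^2=\langle\Pi e,e\rangle\le2\|A^*\Pi e\|+\frac12\|\Pi e\|^2$. Hence $\langle e,Te\rangle\ge\kappa^2/16$. Lemma 1(a) gives the first part of (6), and $\langle e,Te\rangle\le\operatorname{tr}T$ gives the second.

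**b) The mean moves little while the variance does.** Call $y$ *stable* if
$$|m_{n'}(y)-m_n(y)|\le\Lambda^{-1/2}\sigma_n(y)$$
for all $n\le n'$ with $\sigma_n(y)\ge\lambda$ and $\sigma_{n'}^2(y)\ge(1-\epsilon)\sigma_n^2(y)$.

Fix $y$. For $0\le i\le2\Lambda^4$, put $s_i=(1-\epsilon)^i$ and let $\nu_i$ be the first time with $\sigma_n^2(y)\le s_i$. Include the choice of $x_{n+1}$ in the information at time $n$. After $\nu_i$, the martingale $m_n(y)-m_{\nu_i}(y)$ has conditionally Gaussian increments and predictable variation $\sigma^2_{\nu_i}(y)-\sigma_n^2(y)$.

By the exponential martingale inequality, the probability that its absolute value reaches $\frac14\sqrt{s_i/\Lambda}$ while this variation is at most $2\epsilon s_i$ is at most $2e^{-\Lambda^2/64}$. If this happens for no $i$, then $y$ is stable: for a given $n$, use the index with $s_{i+1}<\sigma_n^2(y)\le s_i$.

So $y$ is unstable with probability at most $\lambda^3$. By Markov's inequality, with probability at least $1-\lambda$ the unstable points have mass at most $\lambda^2$. We work on this event from now on.

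Put $z_n=(t-m_n)/\sigma_n$. Call $(n,y)$ *active* if $y$ is stable, $\sigma_n(y)\ge2\eta(y)$ and $z_n(y)\le2\sqrt\Lambda$. Uniformly in $z\in\mathbb R$ and $s\in[1,2]$,
$$\int_z^\infty e^{-u^2/s}\,du\asymp\frac{e^{-z_+^2/s}}{1+z_+}.$$
For active $(n,y)$, this estimate and (2) give
$$\delta_n(y,\theta)\le C\theta g_n(y)\qquad\text{if }\theta\le\kappa, \tag{7}$$
$$g_n(y)\le Cg_{n'}(y)\qquad\text{if }n'\ge n\text{ and }\sigma_{n'}^2(y)\ge(1-\epsilon)\sigma_n^2(y). \tag{8}$$
For (7), we used $\theta(z_n)_+^2\le4\kappa\Lambda$. For (8), stability gives $(z_{n'})_+\le((z_n)_++\Lambda^{-1/2})/\sqrt{1-\epsilon}$, so $(z_{n'})_+^2\le(z_n)_+^2+C$.

**c) Chaining over steps of similar gain.** Fix $\Delta\in\{\lambda,2\lambda,4\lambda,\dots\}$ with $\Delta\le1$, and let
$$S=\{n\ge n_0:\Delta<\Delta_n\le2\Delta,\ L_{n+1}-L_n<\kappa^2/16\},\qquad K=|S|.$$
Write $\theta_n(y)=\theta_n(x_{n+1},y)$. By (3),
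$$\delta_n(y,\theta_n(y))\le\sigma_n(y)-\sigma_{n+1}(y). \tag{9}$$
The gains of the selected points thus sum to at most one, so $K\le2/\lambda$. Suppose $K\ge1$. Let $g^*(y)$ be the largest $g_n(y)$ over active $(n,y)$ with $n\in S$, or zero if there is none. We claim that
$$\int g^*\,d\mu\le Cr\Lambda^{22}\Delta. \tag{10}$$

Enumerate $S$ as $n(1)<\dots<n(K)$, and put $\ell=\lceil\log_2K\rceil\le2\Lambda$. Connect each index $i$ to $K$ by the chain
$$i_j=\min\{K,2^j\lceil i/2^j\rceil\},\qquad0\le j\le\ell .$$
Call $(n(i_j),n(i_{j+1}))$ a *link of level $j$* if $i_j<i_{j+1}$. The index pairs of such links have the form $((2p-1)2^j,\min\{K,p2^{j+1}\})$ with $p$ an integer. Distinct links of one level therefore do not overlap, and their increments of $L$ sum to at most $3r\Lambda$.

Given $y$ with $g^*(y)>0$, start from an active time attaining $g^*(y)$. Follow the chain up to the first link $(n,n')$ with $\sigma_{n'}^2(y)\le(1-\kappa)\sigma_n^2(y)$. At time $n$, the variance is still at least $(1-\kappa)^\ell\ge1-\epsilon$ times its starting value. Hence $y\in E(n,n')$, and $g^*(y)\le Cg_n(y)$ by (8).

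If there is no such link, the same argument gives $g^*(y)\le Cg_{n(K)}(y)$ and $\sigma_{n(K)}(y)\ge\eta(y)>2\sigma_D(y)$. Summing (6) over all links and applying Lemma 1(b) at time $n(K)$ yields
$$\int g^*\,d\mu\le C(\ell\kappa^{-4}r\Lambda+r)\Delta ,$$
which proves (10).

**d) Counting steps.** The selection rule gives
$$K\Delta/2\le\sum_{n\in S}\int\delta_n(y,\theta_n(y))\,\mu(dy).$$
We split the pairs $(n,y)$ into three classes.

- Pairs with $\sigma_n(y)<2\eta(y)$ contribute at most $2\int\eta\,d\mu\le Cr\Lambda^3\lambda$, by (9).
- Other inactive pairs have $y$ unstable or $z_n(y)>2\sqrt\Lambda$. They contribute at most $CK\lambda^2$, by b) and (2).
- Active pairs have $\theta_n(y)<\kappa$, since $E(n,n+1)$ is empty by (6). In particular $\sigma_{n+1}(y)\ge\lambda$. As $\theta_n\le\log(\sigma_n^2/\sigma_{n+1}^2)$, the values $\theta_n(y)$ sum to at most $2\Lambda$ for each $y$. By (7) and (10), these pairs contribute at most $Cr\Lambda^{23}\Delta$.

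Since $\Delta\ge\lambda$, we obtain $K\le Cr\Lambda^{23}$ for large $r$. There are at most $2\Lambda$ values of $\Delta$, and at most $48r\Lambda^{11}$ steps have $L_{n+1}-L_n\ge\kappa^2/16$. This proves (5). ∎

## D Theorem 3: Analysis of the test case

**a) The model is admissible.** For any $s>0$, only finitely many points lie farther than $s$ from the circle. Hence $\mathcal X$ is compact, and points off the circle are isolated. Almost surely $|Y_j|=O(\sqrt{\log j})$. The difference between $\xi$ at a singleton or cluster point and at the associated circle point therefore tends to zero uniformly as $j$ or $d$ grows. So the paths are continuous.

**b) Fixed and random designs.** Suppose $D$ contains the initial design and all $(j,+)$ with $j\le N$. Then $Y_2,\dots,Y_N$ are known, so
$$\int\sigma_D\,d\mu\le\sum_{j>N}\frac{2c_0s_j}{j\log^2j}+\sum_{d:\,2d^4>N}c_0d^{-4a-1}=O(N^{-a}).$$
Conversely, any $N$-point design misses both points $(j,\pm)$ for at least $N$ even indices $j\le4N$. Those $Y_j$ appear nowhere else. Hence $U_N\ge cN^{-a}/\log^2N$ for $N\ge2$, and $\alpha(U)=a$.

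For $N=\lfloor n/\log^4n\rfloor$, a random sample of size $n-2$ contains all $(j,+)$ with $j\le N$, except with probability at most $ne^{-c\log^2n}$. This proves (i).

**c) Competing gains.** Fix a large $n$ and put
$$\zeta=\sqrt{(1+a)\log n},\qquad d=\lceil4(\zeta+1)^2\rceil,\qquad\rho=\sqrt{G_1^2+G_2^2}.$$
We work on the event $\Omega_n=\{|G_1|>2|t|,\ 2/\zeta\le\rho\le\zeta/2\}$.

At each time $2\le n'<n$, there is an even $j\le2n$ for which neither point $(j,\pm)$ has been evaluated. Since $s_j\le1/2$, one of the two has posterior mean above $t$. Evaluating it removes its score, which is at least $s_j/(2\sqrt\pi)$. Thus
$$\Delta_{n'}\ge c\,n^{-1-a}(\log n)^{-2}. \tag{11}$$

**d) An ignored cluster.** Let $z(\omega)=d\,(t-\sqrt{1-d^{-2}}\,G(\omega))$. This function is $d\rho$-Lipschitz, and its range contains $[0,d\rho/3]$. It therefore takes the value $\zeta+1/(2\zeta)$. Moving to the nearest angle $2\pi i/d^2$ changes it by at most $\pi\rho/d\le1/(2\zeta)$.

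After the initial design, all points of this cluster $(d,i)$ have standard deviation $1/d$ and the same standardized distance $z\in[\zeta,\zeta+1/\zeta]$ below $t$. Note that $d\ge4z^2$.

Form a group from this cluster and the singletons $(j,\pm)$ with $j\in I_{d,i}$. Given $(G_1,G_2)$, the group is independent of all other points. Its posterior does not change until one of its members is evaluated. We bound the gain of such a first evaluation $x$.

The singletons of the group contribute at most $e^{-d}\le n^{-4(1+a)}$. Let $\theta_u$ be the squared posterior correlation between $x$ and the cluster point $u$. By (2) and $1/(1+\theta)\ge1-\theta$, the cluster contributes at most
$$Cd^{-4a-3}e^{-z^2}\operatorname{avg}_u e^{z^2\theta_u}.$$
If $x$ is a singleton, then $\theta_u=1/d$ and the average is at most $e^{1/4}$. If $x$ is the cluster point $u'$, then $\theta_u=\langle u,u'\rangle^2/d^2$. With $Z\sim\mathcal N(0,1)$,
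$$\operatorname{avg}_u e^{z^2\theta_u}=\mathbb E\cosh^d\big(\sqrt2zZ/d\big)\le\mathbb Ee^{z^2Z^2/d}\le\sqrt2 .$$

The gain of $x$ is therefore at most $Cn^{-1-a}(\log n)^{-4a-3}$. For $n$ beyond a deterministic bound, this is less than half of the right-hand side of (11). The group is then untouched at time $n$. On $\Omega_n$,
$$H_n\ge c_0d^{-4a-3}\int_z^{z+1/z}\Phi\bar\Phi\ \ge\ c\,d^{-4a-3}z^{-2}e^{-z^2/2}\ \ge\ c\,n^{-(1+a)/2}(\log n)^{-4a-4}.$$
The events $\Omega_n$ increase to $\{|G_1|>2|t|\}$, which has probability $2\bar\Phi(2|t|)$. Both assertions of (ii) follow. ∎

## E Theorem 4: Smooth weights and noise

By Theorem 1, it suffices to show $\alpha(R)\ge b$ for each $0<b<a$. We will prove that, for all $r=2^l$,
$$H_n^{1+\epsilon}\le C\,(r^{-b}+r\Delta_n), \tag{12}$$
for every fixed $\epsilon\in(0,1)$ in case (i), and for $\epsilon=0$ in case (ii).

This is enough. For $n\ge n_0$, we have $\mathbb E\Delta_n\le2(R_n-R_{n+1})$. If $R_n>0$, take expectations in (12), apply Jensen's inequality, and choose the smallest $r$ with $Cr^{-b}\le R_n^{1+\epsilon}/2$. This gives
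$$R_n-R_{n+1}\ge cR_n^{1+s},\qquad s=(1+\epsilon)(1+1/b)-1 .$$
So $R_n^{-s}$ grows at least linearly, and $\alpha(R)\ge1/s$. Finally, $1/s\to b$ as $\epsilon\to0$.

**Case (i).** The Lipschitz condition is immediate for $w_2$. For $w_3$, the function $F=-\log\Phi$ is nonnegative with $F''\le1$. Hence $F'^2\le2F$, and $\sqrt F$ is Lipschitz.

Let $L$ be a Lipschitz constant of $\sqrt{-\log w}$. For all $u,u'$,
$$w(u)^{1+\epsilon}\le w(u')\exp\big((1+1/\epsilon)L^2(u-u')^2\big).$$
Choose $\sigma_*>0$ with $(1+1/\epsilon)L^2\sigma_*^2\le1/8$. Where $0<\sigma_n\le\sigma_*$, Jensen's inequality gives
$$(h_n/\sigma_n)^{1+\epsilon}\le\min_{|z'|\le1}w(m_n+\sigma_nz')\int\Phi(z)\bar\Phi(z)\,e^{(z^2+1)/4}\,dz\le Cg_n/\sigma_n .$$
Thus $h_n^{1+\epsilon}\le Cg_n$ on $\{\sigma_n\le\sigma_*\}$. Lemma 1(b) with $D=D_l$, together with $g_n\le\sigma_n$, gives $\int g_n\,d\mu\le C(r^{-b}+r\Delta_n)$.

For the remaining points, compactness provides a finite set $\mathcal X_0$ such that every $y$ has some $x\in\mathcal X_0$ with $\|v_x-v_y\|^2\le\epsilon\sigma_*^2/2$. If $\sigma_n(y)>\sigma_*$, then $\theta_n(x,y)\ge1-\epsilon/2$. By (1),
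$$\Psi\big(z,\theta_n(x,y)\big)\ge\frac{\epsilon}{4\pi}\,e^{-z^2/(2-\epsilon)}.$$
We have $\Phi\bar\Phi\le\frac14e^{-z^2/2}$ and $(1+\epsilon)(2-\epsilon)>2$. Hölder's inequality therefore gives
$$h_n(y)^{1+\epsilon}\le C\sigma_n(y)\int e^{-z^2/(2-\epsilon)}\,w\big(m_n(y)+\sigma_n(y)z\big)\,dz\le C\,\delta_n\big(y,\theta_n(x,y)\big).$$
These points contribute at most $C|\mathcal X_0|\Delta_n$ to $\int h_n^{1+\epsilon}\,d\mu$. Since $H_n^{1+\epsilon}\le\int h_n^{1+\epsilon}\,d\mu$, inequality (12) follows.

**Case (ii).** The operator formula in Part B gives $\sigma_D^2\ge(1+|D|/\tau^2)^{-1}$, so $a\le1/2$. Hence $b<1$, and Lemma 2 gives $H_n\le C(\sqrt{r\Delta_n\cdot r^{-b}}+r^{-b})$. This implies (12) with $\epsilon=0$. ∎

## References

Bect, J., Bachoc, F. and Ginsbourger, D. (2019). A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli* 25.

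Bect, J., Ginsbourger, D., Li, L., Picheny, V. and Vazquez, E. (2012). Sequential design of computer experiments for the estimation of a probability of failure. *Statistics and Computing* 22.

Binev, P., Cohen, A., Dahmen, W., DeVore, R., Petrova, G. and Wojtaszczyk, P. (2011). Convergence rates for greedy algorithms in reduced basis methods. *SIAM Journal on Mathematical Analysis* 43.

Chen, Y., Epperly, E. N., Tropp, J. A. and Webber, R. J. (2022). Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. arXiv:2207.06503.

Deshpande, A., Rademacher, L., Vempala, S. and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing* 2.

Deshpande, A. and Varadarajan, K. (2007). Sampling-based dimension reduction for subspace approximation. *Proceedings of STOC*.

Frazier, P. I. and Powell, W. B. (2010). Paradoxes in learning and the marginal value of information. *Decision Analysis* 7.

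Friedli, L., Gautier, A., Broccard, A. and Ginsbourger, D. (2025). CRPS-based targeted sequential design with application in chemical space. arXiv:2503.11250.

Gneiting, T. and Ranjan, R. (2011). Comparing density forecasts using threshold- and quantile-weighted scoring rules. *Journal of Business & Economic Statistics* 29.

Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. *Proceedings of SODA*.

Kressner, D., Ni, T. and Uschmajew, A. (2023). On the approximation of vector-valued functions by volume sampling. arXiv:2304.03212.

Matheson, J. E. and Winkler, R. L. (1976). Scoring rules for continuous probability distributions. *Management Science* 22.

Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.

Qing, J., Moss, H. and Sachs, M. (2026). Active learning for Gaussian process regression under self-induced Boltzmann weights. arXiv:2605.10654.

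Ritter, K. (2000). *Average-Case Analysis of Numerical Problems*. Springer.

Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *Proceedings of ICML*.

Vazquez, E. and Bect, J. (2011). Sequential search based on kriging: convergence analysis of some algorithms. arXiv:1111.3866.
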